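# How Many Non-Actively Chosen Pairs Are Needed to Rank under Low-Rank Preferences?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $n$ items must be ranked from noisy comparisons of pairs that are fixed in advance. Rajkumar and Agarwal (2016) proved that $O(n\log n)$ random pairs suffice if the preference matrix is stochastically transitive and, under a link function, has bounded rank $r$, incoherence $\mu$ and condition number. We determine the optimal number of pairs up to absolute constants, for all $r\ge4$ and all $\mu$ above an absolute constant. As the permitted fraction $\epsilon$ of misranked pairs decreases, this number passes through three regimes,
$$\frac n\epsilon,\qquad n\sqrt{\frac r\epsilon},\qquad n\mu r\log\frac{e}{\mu^2r\epsilon},$$
until it reaches order $n^2$. The middle rate requires no incoherence and comes from using low rank and transitivity together. A polynomial-time algorithm attains all three rates without any condition number, and the lower bound holds for every non-active choice of pairs. For the logit link, we also reduce the dependence on the smallest winning probability from inverse quadratic to inverse linear, and show that this exponent is optimal. Uniformly random pairs attain the first two rates up to logarithmic factors.

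**Keywords:** Ranking; pairwise comparisons; low-rank preferences; minimax rates.

## 1. Introduction

In surveys and many other comparison experiments, the pairs to be judged are selected before any answer is seen. We consider $n$ items, of which item $i$ wins a comparison against item $j$ with an unknown probability $P_{ij}$. The learner fixes $m$ pairs, has each compared $K$ times, and must return a ranking that disagrees with $\mathbf P$ on at most a fraction $\epsilon$ of all pairs. Our question is how small $m$ can be.

Early answers concerned the Bradley–Terry–Luce (BTL) model (Negahban et al., 2012) and the noisy permutation model (Wauthier et al., 2013). Rajkumar and Agarwal (2016) treated all stochastically transitive $\mathbf P$ for which $\psi(\mathbf P)$ has rank $r$ under a known link $\psi$. Their main result (Theorem 13 of that paper) gives error $\epsilon$ with probability $1-2n^{-3}$ for an algorithm called LRPR. Among its requirements are
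$$m\gtrsim \kappa^2n\left(\mu r\log n+\kappa^4\mu^2r^2\right),\qquad K\gtrsim\left(\frac{\kappa^4rL^2}{\epsilon\Delta_{\min}^2}+\frac1{P_{\min}^2}\right)\log n. \tag{1}$$
Here $\mu$ and $\kappa$ are the incoherence and condition number of $\psi(\mathbf P)$, $L$ is a Lipschitz constant of $\psi$, $\Delta_{\min}$ is the smallest margin, and $P_{\min}$ is the smallest winning probability. They asked whether the dependence on $P_{\min}$ can be improved.

Later work supplies two other bounds. Transitivity and a margin alone give $m=O(n/\epsilon)$ (Mao et al., 2018). Incoherent matrices can now be completed from $O(\mu rn\log n)$ exact entries whatever their condition number (Yan et al., 2026; Hariri, 2026); see Tran and Vu (2025) for entrywise guarantees under noise. Without incoherence, Kelner et al. (2023) complete 99% of the rows and columns from $n^{1+o(1)}r$ entries. Other extensions of LRPR use item features (Niranjan and Rajkumar, 2017) or allow cycles (Veerathu and Rajkumar, 2021). To our knowledge, the best number of pairs available from this literature is of order $n\min\{1/\epsilon,\mu r\log n\}$.

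We show that this can be polynomially too large, and we find the correct order (Table 1). For instance, with constant rank, no incoherence and $\epsilon=1/n$, the bounds above are of order $n^2$, whereas the answer is $\Theta(n^{3/2})$.

**Table 1:** Orders of magnitude for the logit link, with the dependence on margins and on $P_{\min}$ suppressed.

| Result | Pairs | Comparisons per pair | Selection of pairs |
|---|---|---|---|
| Rajkumar and Agarwal (2016) | $\kappa^2n(\mu r\log n+\kappa^4\mu^2r^2)$ | $\kappa^4r\epsilon^{-1}\log n$ | Uniform |
| Mao et al. (2018) | $n/\epsilon$ | 1 | Uniform |
| Yan et al. (2026); Hariri (2026) | $\mu rn\log n$ | Exact entries | Uniform |
| **Theorem 5**, $\frac1{\mu^2r}\le\epsilon<\frac1r$ | $n\sqrt{r/\epsilon}$ (optimal) | $r\log n$ | Anchored |
| **Theorem 5**, $\epsilon<\frac1{\mu^2r}$ | $n\mu r\log\frac e{\mu^2r\epsilon}$ (optimal) | $\mu r\log n$ | Anchored |
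| **Theorem 8**, any $\mu$ | $\widetilde O(n\sqrt{r/\epsilon})$ | $r\epsilon^{-1}\log n$ | Uniform |

The new rate has a short explanation. Compare every item with $d$ random reference items. Low rank determines all preferences among the items outside a fraction $O(r/d)$. Transitivity locates each remaining item to within about $n/d$ positions. The two savings multiply, and the error is $O(r/d^2)$.

Several ingredients have precedents. Reconstruction from a few rows and columns is the skeleton method (Chiu and Demanet, 2013), analyzed entrywise by Shah et al. (2020). Approximate sorting in one round is classical (Alon and Azar, 1988). Our Lemma 4 joins a leave-one-out argument, as in Cohen et al. (2015), to the optimal designs of Kiefer and Wolfowitz (1960). Our lower bound adapts the block construction of Candès and Tao (2010).

### 1.1. Summary of Contributions

- We give an efficient non-active algorithm whose requirements on $m$ and $K$ never exceed (1) by more than an absolute constant. It needs no condition number or minimum margin, and needs incoherence only in the third regime.
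- We prove a matching lower bound on $m$, and show that our exponent of $P_{\min}$ is optimal for the logit link.
- We obtain the rate $n\sqrt{r/\epsilon}$, up to logarithms, under the uniform sampling used by LRPR.

### 1.2. Organization

Section 2 fixes notation. Section 3 states the property of low-rank matrices behind the algorithm of Section 4. Section 5 contains the main results, and Section 6 lists what remains open. The appendices contain the proofs.

## 2. Preliminaries and Background

Throughout, $n\ge3$, logarithms are natural, and $C,c$ are positive absolute constants that may change between occurrences. We write $e_i$ for the standard basis vectors and $\|\cdot\|$ for the spectral norm.

### 2.1. Problem Setup

A preference matrix $\mathbf P\in[0,1]^{n\times n}$ satisfies $P_{ij}+P_{ji}=1$. Write $i\succ j$ if $P_{ij}>\frac12$. A *non-active algorithm* chooses a possibly random set $E$ of at most $m$ pairs, observes $K$ independent comparisons of each, and returns a permutation $\widehat\sigma$. Its error is
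$$\operatorname{dis}(\widehat\sigma,\mathbf P)=\binom n2^{-1}\big|\{(i,j): i\succ j,\ \widehat\sigma(i)>\widehat\sigma(j)\}\big|.$$
For a compared pair, $\widehat P_{ij}$ is the fraction of its comparisons won by $i$. We set $\widehat P_{ii}=\frac12$.

### 2.2. Classes of Preference Matrices

A link $\psi$ is a known strictly increasing function that is finite on $(0,1)$. Put
$$\mathbf M=\psi(\mathbf P),\quad \psi_0=\psi(\tfrac12),\quad P_{\min}=\min_{i\ne j}P_{ij},\quad \Delta_{\min}=\min_{i\ne j}|M_{ij}-\psi_0|.$$
In the upper bounds, $\psi$ is $L$-Lipschitz on $[P_{\min}/2,1-P_{\min}/2]$, as in (1). The *leverage scores* of a subspace are the diagonal entries of the orthogonal projection onto it. They sum to its dimension.

**Definition 1 (Transitive low-rank preferences).** For $r\in[n]$ and $\mu\in[1,\infty]$, the class $\mathcal P_n(\psi,r,\mu)$ consists of the preference matrices with $P_{\min}>0$ for which $\succ$ is transitive, $\operatorname{rank}\mathbf M\le r$, and the row and column spaces of $\mathbf M$ have leverage scores at most $\mu r/n$.

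Our $\mu$ is the parameter $\mu_0$ of Rajkumar and Agarwal (2016). Taking $\mu=\infty$ removes the incoherence assumption.

**Definition 2 (Close pairs).** For $\Delta>0$, a pair of distinct items $i,j$ is *close* if $|M_{ij}-\psi_0|<\Delta$ or $|M_{ji}-\psi_0|<\Delta$. The fraction of close pairs is $\rho(\Delta)$.

In particular, $\rho(\Delta)=0$ for $\Delta\le\Delta_{\min}$.

### 2.3. Standard Tools

- **Bernstein's inequality** (Tropp, 2012). If $X_l$ are independent centered symmetric $N\times N$ matrices with $\|X_l\|\le b$ and $\|\sum_l\mathbb EX_l^2\|\le v$, then $\Pr(\|\sum_lX_l\|\ge t)\le2N\exp(-t^2/(2v+2bt/3))$.
- **Sampling without replacement** (Gross and Nesme, 2010). For a sum $X$ of uniform draws from a finite family of symmetric matrices, $\mathbb E\operatorname{tr}e^X$ is no larger without replacement than with replacement.
- **The Golden–Thompson inequality.** For symmetric $X,Y$, $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$.
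- **The footrule inequality** (Diaconis and Graham, 1977). Permutations $\sigma,\pi$ disagree on at most $\sum_i|\sigma(i)-\pi(i)|$ pairs.
- **Dimension reduction** (Johnson and Lindenstrauss, 1984). For $\delta\in(0,1)$, any $N\ge2$ vectors of norm at most one can be mapped into dimension $O(\delta^{-2}\log N)$ with every inner product changed by at most $\delta$.

## 3. Representing Low-Rank Preferences by Anchors

We will express most rows and columns of $\mathbf M$ through those of a random set $S$ of *anchors*. To withstand noise, the coefficients must be small. For $s\ge1$, let
$$\mathcal B=\{a\in\mathbb R^n:\|a\|_2\le1,\ \|a\|_1\le\sqrt s\},$$
and let $\mathcal B_S$ consist of the vectors in $\mathcal B$ supported on $S$.

**Definition 3 (Represented items).** Item $i$ is *represented* by $S$ if there are $a,b\in\mathcal B_S$ with $e_i^\top\mathbf M=a^\top\mathbf M$ and $\mathbf Me_i=\mathbf Mb$.

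**Lemma 4 (Most items are represented).** *Let $\mathbf P\in\mathcal P_n(\psi,r,\mu)$, let $S$ be a uniformly random set of $d$ items with $1\le d<n$, and let $\beta$ be the expected fraction of unrepresented items.*

*Part 1. If $s\ge2r$, then $\beta\le4r/d$.*

*Part 2. If $s\ge18\mu r$ and $d\ge16\mu r$, then $\beta\le(8r/d)e^{-d/(3\mu r)}$.*

The lemma depends only on the row and column spaces of $\mathbf M$. This is why no singular values appear in our bounds.

## 4. Anchored Pairwise Ranking Algorithm

Algorithm 1 uses anchors to estimate entries and an independent set of *pivots* to certify preferences. A certificate always overrides an estimate. The algorithm does not need to know which items are represented.

> **Algorithm 1: Anchored Pairwise Ranking (APR)**
>
> **Parameters:** link $\psi$, integer $d\ge1$, coefficient bound $s\ge1$, resolution $\Delta>0$.
>
> 1. Draw independent uniform sets $S$ (anchors) and $S'$ (pivots), each of size $\min\{d,n\}$. Compare every pair that meets $S\cup S'$ exactly $K$ times. Set $\widehat M_{ij}=\psi(\widehat P_{ij})$ on these pairs and on the diagonal.
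> 2. For each $i$, compute
> $$\widehat a_i\in\arg\min_{a\in\mathcal B_S}\ \max_{b\in\mathcal B_S}|(e_i-a)^\top\widehat{\mathbf M}b|,$$
> and set $X_{ij}=\widehat a_i^\top\widehat{\mathbf M}e_j$.
> 3. For a pair that meets $S'$, write $i\to j$ if $\widehat M_{ij}>\psi_0+\Delta/2$. *Certify* $i$ above $j$ if $i\to j$, or if $i\to t\to j$ for some $t\in S'$.
> 4. Orient each pair $i<j$ by a certificate if it has one. Otherwise let $i$ win exactly when $X_{ij}>\psi_0$.
>
> **Output:** the items in decreasing order of their numbers of wins.

The algorithm uses at most $2n\min\{d,n\}$ pairs, all chosen before any outcome is seen. Step 2 reads only observed entries and is a convex program. Solving it to additive accuracy $\Delta/12$ suffices, so the running time is polynomial. Conflicting certificates and infinite values of $\widehat M_{ij}$ occur only on the failure event of our analysis and may be handled arbitrarily.

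## 5. Analysis

Define
$$(D,s)=\begin{cases}\big(1/\epsilon,\ 1\big)&\text{if }\epsilon\ge\frac1r,\\[2pt]
\big(\sqrt{r/\epsilon},\ 2r\big)&\text{if }\frac1{\mu^2r}\le\epsilon<\frac1r,\\[2pt]
\big(\mu r\log\frac e{\mu^2r\epsilon},\ 18\mu r\big)&\text{if }\epsilon<\frac1{\mu^2r}.\end{cases}\tag{2}$$
When $\mu=\infty$, the third regime is empty.

### 5.1. Guarantees for APR under Low-Rank Preferences

**Theorem 5 (Performance of APR).** *Let $\mathbf P\in\mathcal P_n(\psi,r,\mu)$, $n^{-2}\le\epsilon\le\frac12$ and $\Delta>0$, and let $D,s$ be as in (2). Suppose that*
$$K\ge C\left(\frac{s^2L^2}{\Delta^2}+\frac1{P_{\min}}\right)\log n,\tag{3}$$
*or that $\psi$ is the logit or probit link, $\Delta\le1$ and*
$$K\ge\frac{Cs\log n}{P_{\min}\Delta^2}.\tag{4}$$

*Part 1. With $d=\lceil200D\rceil$, APR uses $O(n\min\{D,n\})$ pairs and*
$$\mathbb E\operatorname{dis}(\widehat\sigma,\mathbf P)\le\epsilon+68\rho(\Delta).$$

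*Part 2. With $d\ge C\min\{1/\epsilon,\sqrt{r/\epsilon},\mu r\}\log n$, with probability at least $1-2n^{-3}$,*
$$\operatorname{dis}(\widehat\sigma,\mathbf P)\le\epsilon+68\rho(\Delta).$$
*In the third regime this bound improves to $4\rho(\Delta)$, so the ranking is exact if $\Delta\le\Delta_{\min}$.*

**Remark 1.** Take $\Delta=\Delta_{\min}$. Since $s^2\le324r/\epsilon$ in all regimes, Part 2 gives the conclusion of the LRPR theorem within a constant multiple of the budgets (1), even if $\kappa$ is replaced by $1$ and the term in $r^2$ is deleted. Within each regime, our $K$ does not depend on $\epsilon$.

**Remark 2.** It is often useful to take $\Delta>\Delta_{\min}$. For BTL log-scores evenly spaced in $[0,1]$, we have $\Delta_{\min}=1/(n-1)$, so (1) asks for at least order $n^2$ comparisons of each pair. Here $\rho(\Delta)\le2\Delta$. With $\Delta=\epsilon$, Theorem 5 gives error $O(\epsilon)$ from $O(\epsilon^{-2}\log n)$ comparisons per pair.

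### 5.2. Lower Bounds for Non-Active Algorithms

**Theorem 6 (Optimality of the number of pairs).** *Let $\psi$ be continuous with $\psi(1-x)=-\psi(x)$. Let $r\ge4$, $\mu\ge104$ and $n^{-2}\le\epsilon\le c$. Suppose a non-active algorithm has expected error at most $\epsilon$ on every $\mathbf P\in\mathcal P_n(\psi,r,\mu)$ with $P_{\min}\ge\frac14$ and $\Delta_{\min}\ge\psi(\frac34)/(30n)$. Then*
$$m\ge cn\min\{D,n\}.$$
*This holds even if the algorithm is told the exact value of $P_{ij}$ for each chosen pair.*

Theorems 5 and 6 identify the optimal number of pairs as $\Theta(n\min\{D,n\})$.

For the logit link, $L$ is of order $1/P_{\min}$, so (4) reduces the factor $P_{\min}^{-2}$ in (1) to $P_{\min}^{-1}$. The next result shows that the exponent cannot be reduced further.

**Proposition 7 (Optimality of the exponent of $P_{\min}$).** *Let $0<\eta\le\frac14$, $1/n\le\epsilon\le10^{-5}$, $r\ge C\eta^{-2}\log^3(1/\epsilon)$ and $0<p_0\le e^{-16}$. Suppose a non-active algorithm uses $m\le10^{-4}n/\epsilon$ pairs and has expected error at most $\epsilon$ on every $\mathbf P\in\mathcal P_n(\mathrm{logit},r,\infty)$ with $P_{\min}\ge p_0$ and $\Delta_{\min}\ge1/(10n)$. Then*
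$$K\ge\epsilon\,p_0^{-(1-2\eta)}.$$

For fixed $\eta$, small $\epsilon$ and the least permitted $r$, we have $\sqrt{r/\epsilon}\ll1/\epsilon$. The proposition therefore applies to every algorithm that uses the optimal order of pairs.

### 5.3. Guarantees for Uniformly Chosen Pairs

**Theorem 8 (Uniform pairs, without incoherence).** *Let $\mathbf P\in\mathcal P_n(\psi,r,\infty)$, $0<\epsilon\le\frac12$ and $0<\Delta\le\Delta_{\min}$. Let $E$ be a uniformly random set of $m$ pairs, where*
$$m\ge Cn\log n\cdot\min\left\{\frac1\epsilon,\ \sqrt{\frac r\epsilon}\log\frac{nL}\Delta\right\},\qquad K\ge C\left(\frac{rL^2}{\epsilon\Delta^2}+\frac1{P_{\min}}\right)\log n.$$
*Given $r,L,\Delta,\epsilon$, a polynomial-time algorithm returns $\widehat\sigma$ with $\operatorname{dis}(\widehat\sigma,\mathbf P)\le\epsilon$ with probability at least $1-2n^{-3}$.*

Under the conditions of Theorem 6, this number of pairs is optimal up to logarithms whenever $\epsilon\ge1/(\mu^2r)$.

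## 6. Conclusion

Low rank limits how many items can be misplaced, and transitivity limits how far they can move. Together they give the pair complexity $\Theta(n\min\{D,n\})$.

Some questions remain. The lower bound does not cover $r\le3$ or $\mu<104$. We do not claim that the dependence of $K$ on $s$, or the total number $mK$ of comparisons, is optimal. Theorem 8 loses logarithmic factors and does not attain the third rate.

## Appendix A. Proof of Lemma 4

**Proof.** We treat rows. The argument for columns is identical and doubles the bound. Let $u_1,\dots,u_n$ be the rows of a matrix whose columns form an orthonormal basis of the column space of $\mathbf M$. If $u_i=\sum_ta_tu_t$, then $e_i^\top\mathbf M=a^\top\mathbf M$.

Anchors represent themselves. It therefore suffices to bound the failure probability when $J$ is a uniform set of $d+1$ items, $i$ is uniform in $J$, and $S=J\setminus\{i\}$.

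Fix $J$ and a number $\omega\in[0,1)$. Let $V=\operatorname{span}\{u_t:t\in J\}$; the case $V=\{0\}$ is trivial. Choose $w\in[\omega,1]^J$ to maximize
$$\log\det\nolimits_V G_w-\frac12\sum_{t\in J}w_t,\qquad G_w=\sum_{t\in J}w_tu_tu_t^\top.$$
At a maximizer, $G_w$ is positive definite on $V$. Put $h_t=u_t^\top G_w^+u_t$, where $G_w^+$ is the pseudoinverse. The partial derivative in $w_t$ is $h_t-\frac12$. Thus $h_t\le\frac12$ if $w_t<1$, and $h_t\ge\frac12$ if $w_t>\omega$. Since $\sum_tw_th_t=\dim V\le r$,
$$\sum_tw_t\le2r+(d+1)\omega.\tag{5}$$

Suppose $w_i<1$, and let $g_t=u_t^\top G_w^+u_i$. Then $u_i=\sum_tw_tg_tu_t$, $\sum_tw_tg_t^2=h_i$ and $g_i=h_i$. Hence $u_i=\sum_{t\ne i}a_tu_t$ with $a_t=w_tg_t/(1-w_ih_i)$, and
$$\sum_{t\ne i}\frac{w_tg_t^2}{(1-w_ih_i)^2}=\frac{h_i}{1-w_ih_i}\le1.$$
As $w_t\le1$, this gives $\|a\|_2\le1$. By Cauchy–Schwarz, it also gives $\|a\|_1^2\le\sum_tw_t$. So if $s$ is at least the right side of (5), the failure probability is at most $\mathbb EN/(d+1)$, where $N=|\{t:w_t=1\}|$.

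*Proof of Part 1.* Take $\omega=0$. Then $N\le2r$ by (5).

*Proof of Part 2.* Take $\omega=16\mu r/(d+1)$, so that the right side of (5) is at most $18\mu r$. Put $\tau=\mu r/n$, and let $q$ be the number of eigenvalues of $G_w$ that are at most $4\tau$.

If $w_t=1$, then $h_t\ge\frac12$. Eigenvalues above $4\tau$ contribute at most $\|u_t\|_2^2/(4\tau)\le\frac14$ to $h_t$, so the other positive eigenvalues contribute at least $\frac14$. Each unit eigenvector $z$ with eigenvalue $\lambda>0$ satisfies $\sum_tw_t(z^\top u_t)^2/\lambda=1$. Summing over the small eigenvalues gives $N\le4q$.

Let $G=\sum_{t\in J}u_tu_t^\top$. Since $G_w\succeq\omega G$, we have $q\le e^{4/\omega}\operatorname{tr}e^{-G/\tau}$. For uniform $t\in[n]$, convexity of the exponential gives
$$\mathbb Ee^{-u_tu_t^\top/\tau}\preceq I-\frac{1-e^{-1}}\tau\mathbb Eu_tu_t^\top=\left(1-\frac{1-e^{-1}}{\mu r}\right)I.$$
Pass to sampling with replacement and apply Golden–Thompson once per draw. This yields
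$$\mathbb Eq\le r\exp\left(-\Big(1-\frac1e-\frac14\Big)\frac{d+1}{\mu r}\right)\le re^{-d/(3\mu r)}.\qquad\blacksquare$$

## Appendix B. Proof of Theorem 5

Fix a permutation $\pi$ with $\pi(i)<\pi(j)$ whenever $i\succ j$. One exists by transitivity. The first lemma is a form of the argument of Coppersmith et al. (2006).

**Lemma 9.** *If a tournament disagrees with $\pi$ on $N$ pairs, sorting by wins gives $\operatorname{dis}(\widehat\sigma,\mathbf P)\le4N/\binom n2$.*

**Proof.** Let $f(i)$ be one plus the number of losses of $i$. Then $\|f-\pi\|_1\le2N$. Sorting minimizes $\|f-\sigma\|_1$ over permutations $\sigma$, so $\|\widehat\sigma-\pi\|_1\le4N$. Apply the footrule inequality. ∎

Let $\mathbf Z$ equal $\widehat{\mathbf M}-\mathbf M$ on observed entries and zero elsewhere, and put $\zeta=\max_{x,y\in\mathcal B}|x^\top\mathbf Zy|$.

**Lemma 10.** *Fix any set of compared pairs. If $K\ge C\log n/P_{\min}$, then $\max_{ij}|Z_{ij}|\le CL\sqrt{\log n/K}$ with probability at least $1-n^{-3}$. Under (3) or (4), $\zeta\le\Delta/6$ with probability at least $1-n^{-3}$.*

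**Proof.** Let $p_{ij}=\min\{P_{ij},P_{ji}\}$. By Bernstein's inequality and a union bound, with probability at least $1-\frac12n^{-3}$ all compared pairs satisfy
$$|\widehat P_{ij}-P_{ij}|\le C\sqrt{p_{ij}\log n/K}\le p_{ij}/2.\tag{6}$$
The Lipschitz condition now gives the entrywise bound. Since $\zeta\le s\max_{ij}|Z_{ij}|$, this also settles case (3).

For case (4), both links satisfy
$$|\psi'(x)|\le\frac2{x(1-x)},\qquad|\psi''(x)|\le\frac2{x^2(1-x)^2}.$$
For the logit link this is direct. For the probit link, put $z=\psi(x)$ and let $\phi$ be the normal density. Then $\psi'(x)=1/\phi(z)$ and $\psi''(x)=z/\phi(z)^2$, and the Mills ratio bound gives $\min\{x,1-x\}\le\phi(z)\min\{\sqrt{\pi/2},1/|z|\}$.

Put $\gamma=s\log n/(KP_{\min})\le1$, and let $Z'_{ij}=\psi'(P_{ij})(\widehat P_{ij}-P_{ij})$ on observed entries and zero elsewhere. Taylor's theorem and (6) give $|Z_{ij}-Z'_{ij}|\le C\log n/(KP_{\min})$. Thus $\mathbf Z-\mathbf Z'$ contributes at most $C\gamma$ to $\zeta$.

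For fixed unit vectors $x,y$, the variable $x^\top\mathbf Z'y$ is a sum of independent centered terms, one per comparison. Each term is at most $C/(KP_{\min})$ in absolute value, and the total variance is at most $C/(KP_{\min})$. Let $s'=\min\{n,\lceil s\rceil\}$. For each support of size $s'$, take a $\frac14$-net of its unit sphere with at most $9^{s'}$ points. Apply Bernstein's inequality to the at most $(9n)^{2s'}$ pairs of net points. With probability at least $1-\frac12n^{-3}$, every $s'\times s'$ submatrix of $\mathbf Z'$ then has norm at most $C\sqrt\gamma$.

Finally, sort the coordinates of $x\in\mathcal B$ by decreasing magnitude and cut them into groups of $s'$. The Euclidean norm of each later group is at most the $\ell_1$ norm of the preceding group divided by $\sqrt{s'}$. The Euclidean norms of all groups therefore sum to at most $2$. Doing the same for $y$ gives $\zeta\le C\sqrt\gamma\le\Delta/6$. ∎

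**Lemma 11.** *If $\zeta\le\Delta/6$ and $i,j$ are represented, then $|X_{ij}-M_{ij}|<\Delta$.*

**Proof.** Take $a,b\in\mathcal B_S$ with $e_i^\top\mathbf M=a^\top\mathbf M$ and $\mathbf Me_j=\mathbf Mb$. Since $e_i\in\mathcal B$, the objective in Step 2 is at most $2\zeta$ at $a$. It is thus at most $2\zeta+\Delta/12$ at $\widehat a_i$, and
$$|M_{ij}-\widehat a_i^\top\mathbf Me_j|=|(e_i-\widehat a_i)^\top\mathbf Mb|\le4\zeta+\Delta/12.$$
Adding $|\widehat a_i^\top\mathbf Ze_j|\le\zeta$ gives a total of at most $11\Delta/12$. ∎

**Proof of Theorem 5.** Let $c_i$ be the number of close pairs containing $i$. Call $\{i,j\}$ *exceptional* if it is close or if $|\pi(i)-\pi(j)|\le4\max\{c_i,c_j\}$. Charge each pair of the second kind to its endpoint with the larger $c_i$. The number of exceptional pairs is then at most
$$\rho(\Delta)\binom n2+8\sum_ic_i=17\rho(\Delta)\binom n2.$$

Consider a non-exceptional pair with $\pi(j)-\pi(i)=x>0$. A *witness* is an item $t$ with $\pi(i)\le\pi(t)\le\pi(j)$ that forms a close pair with neither $i$ nor $j$. There are at least $x+1-c_i-c_j\ge x/2$ witnesses. Let $Q(S,S')$ count the non-exceptional pairs that have no witness in $S'$ and contain an item not represented by $S$.

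Suppose $\zeta\le\Delta/6$. Every observed entry is then accurate to $\Delta/6$, so $i\to j$ implies $i\succ j$. By transitivity, every certificate is correct. A pair with a witness in $S'$ has a certificate. By Lemma 11, a non-close pair of represented items is also oriented correctly. Lemma 9 gives
$$\operatorname{dis}(\widehat\sigma,\mathbf P)\le4Q(S,S')\Big/\binom n2+68\rho(\Delta).\tag{7}$$

*Proof of Part 1.* If $d\ge n$, every item is represented and $Q=0$. Otherwise, a non-exceptional pair at distance $x$ has no witness in $S'$ with probability at most $e^{-dx/(2n)}$. Since $S$ and $S'$ are independent,
$$\mathbb EQ\le\beta n\cdot2\sum_{x\ge1}e^{-dx/(2n)}\le\frac{4\beta n^2}d.$$
The first term in (7) thus has mean at most $64\beta/d$. Use $\beta\le1$ in the first regime and Lemma 4 in the others. The three resulting bounds are
$$\frac{64}d,\qquad\frac{256r}{d^2},\qquad\frac{512r}{d^2}e^{-d/(3\mu r)}.$$
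For $d=d_0:=\lceil200D\rceil$, each is at most $\epsilon/3$ in its regime. The failure event of Lemma 10 adds at most $n^{-3}\le\epsilon/3$.

*Proof of Part 2.* In the first two regimes, the minimum in the statement equals $D$, so $d\ge ld_0$ with $l=\lceil3\log n\rceil$. We can couple $(S,S')$ to contain $l$ independent copies of the sets used in Part 1. By Markov's inequality, each copy has $4Q/\binom n2>\epsilon$ with probability at most $\frac13$. Enlarging either set cannot increase $Q$. Hence the first term in (7) exceeds $\epsilon$ with probability at most $3^{-l}\le n^{-3}$.

In the third regime, $d\ge16\mu r\log n$. Lemma 4 shows that all items are represented except with probability $n\beta\le n^{-3}$. Only close pairs can then be misoriented, and Lemma 9 gives the bound $4\rho(\Delta)$. In every regime, Lemma 10 adds $n^{-3}$ to the failure probability. ∎

## Appendix C. Proof of Theorem 6

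**Proof.** Put $d=\max\{16,4m/n\}$. The range of $\epsilon$ lets us assume $n\ge64$. If $d>n/4$, then $m>n^2/16$ and we are done. So assume $d\le n/4$.

Let $y=n\max\{1/d,26/(\mu r)\}$, which lies in $[4,n/16]$. Let $k$ be the least even integer that is at least $y$, so that $k\le\frac32y\le n/8$. Set
$$q=\min\{\lfloor r/2\rfloor-1,\lfloor n/(2k)\rfloor\}\ge\tfrac15\min\{r,n/k\}.$$

*The instances.* Partition the items uniformly at random into $q$ blocks of size $k$ and one last block of size at least $n/2$. Let $b(i)$ be the index of the block containing $i$. In each block $B$, declare a uniformly random set of $\lfloor|B|/2\rfloor$ items *free*. Let $\xi_i$ be an independent uniform sign if $i$ is free, and zero otherwise. Define
$$x_i=\xi_i+\frac i{10n},\qquad A_{ij}=\begin{cases}x_i-x_j&\text{if }b(i)=b(j),\\ \operatorname{sign}(b(j)-b(i))&\text{otherwise.}\end{cases}$$
Take $\mathbf P=\psi^{-1}(\frac13\psi(\frac34)\mathbf A)$. It orders the items first by block and then by $x_i$, and it satisfies the stated bounds on $P_{\min}$ and $\Delta_{\min}$.

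The row and column spaces of $\mathbf A$ lie in the span of the block indicators and the restrictions of $x$ to the blocks. This span has dimension at most $2q+2\le r$. Its leverage score at $i\in B$ is
$$\frac1{|B|}\left(1+\frac{(x_i-\bar x_B)^2}{v_B}\right),$$
where $\bar x_B$ and $v_B$ are the mean and variance of $x$ on $B$. At least $\frac29|B|^2$ pairs in $B$ contain exactly one free item, and the two values in such a pair differ by at least $0.9$. Hence $v_B\ge0.18$. Since $|x_i-\bar x_B|\le2.1$, every leverage score is at most $26/k\le\mu r/n$. Passing to a subspace cannot increase leverage scores, so $\mathbf P\in\mathcal P_n(\psi,r,\mu)$.

*The error.* Condition on the algorithm's randomness, which fixes $E$. At least $n/2$ items have degree at most $d$ in $E$. Call such an item *hidden* if it is free, lies in one of the first $q$ blocks, and has no $E$-neighbor in its block. This has probability at least
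$$\frac{qk}{2n}\left(1-\frac d{n-k}\right)^k\ge\frac{qk}{2n}e^{-2dk/n}.$$
If $i$ is hidden, no observed entry depends on $\xi_i$. Yet $\xi_i$ determines the order between $i$ and each of the $k/2$ non-free items in its block. Each of these pairs is therefore misranked with probability $\frac12$. Different hidden items give different pairs, so
$$\mathbb E\operatorname{dis}(\widehat\sigma,\mathbf P)\ge\frac{qk^2}{8n^2}e^{-2dk/n}.\tag{8}$$
As $k\ge n/d$ and $2dk/n\le3+78d/(\mu r)$, we obtain
$$\epsilon\ge c_1F(d),\qquad F(d)=\min\Big\{\frac1d,\frac r{d^2}\Big\}e^{-78d/(\mu r)},\qquad c_1=\frac{e^{-3}}{40}.$$

*Solving for $d$.* Let $c_2=c_1/7<1/156$. In the first two regimes, $D\le\mu r$ and $\min\{1/D,r/D^2\}=\epsilon$, so $F(c_2D)\ge e^{-1/2}\epsilon/c_2$. In the third regime, write $D=\mu r\ell$ with $\ell\ge1$. Then
$$F(c_2D)\ge\frac{\epsilon e^{\ell/2-1}}{c_2\ell^2}\ge\frac\epsilon{6c_2}.$$
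In all cases $c_1F(c_2D)>\epsilon$. Since $F$ is decreasing, $d>c_2D$. Finally, $F(16)\ge e^{-3}/64$, so $\epsilon\le c$ forces $d>16$. Thus $m=nd/4\ge c_2nD/4$. ∎

## Appendix D. Proof of Proposition 7

**Proof.** Put $d=4\cdot10^{-4}/\epsilon\in[16,n/4]$, so that $d\ge4m/n$. Let $k$ be the least even integer that is at least $n/d$, and let $q=\lfloor n/(2k)\rfloor$. Draw the blocks and the vector $x$ as in Appendix C.

We replace the order between blocks by a low-rank approximation, using a standard construction (see Alon et al., 2013). Place the $q+1$ blocks at leaves of a binary tree of depth $h=O(\log(1/\epsilon))$. Let $f_a$ and $g_a$ be the indicator vectors of the internal nodes that have leaf $a$ in their left and right subtrees, respectively. Their squared norms are at most $h$, and $\langle f_a,g_b\rangle=\mathbf 1(a<b)$. Dimension reduction gives vectors $f'_a,g'_a$ in dimension $O(\eta^{-2}h^3)$ that preserve these inner products to within $\eta/2$. The skew-symmetric matrix
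$$\Gamma_{ab}=\langle f'_a,g'_b\rangle-\langle f'_b,g'_a\rangle$$
is then within $\eta$ of $\operatorname{sign}(b-a)$ in every entry.

Define $\mathbf P$ through its logits,
$$M_{ij}=\frac{\log(1/p_0)-4}{1+\eta}\,\Gamma_{b(i)b(j)}+x_i-x_j.$$
This matrix has rank at most $r$. Also $|M_{ij}|\le\log(1/p_0)-1.9$, so $P_{\min}\ge p_0$. If $b(i)<b(j)$, then $M_{ij}\ge(1-2\eta)\log(1/p_0)-7\ge1$. Hence the order is the one in Appendix C and $\Delta_{\min}\ge1/(10n)$. Moreover, the weaker item wins a comparison between blocks with probability at most $e^7p_0^{1-2\eta}$.

Suppose $K<\epsilon p_0^{2\eta-1}$. Flipping the sign of a hidden item affects at most $dK$ comparisons, all between blocks. It changes the law of the data by at most $dKe^7p_0^{1-2\eta}<\frac12$ in total variation. Each pair counted in (8) is therefore misranked with probability at least $\frac14$, and
$$\mathbb E\operatorname{dis}(\widehat\sigma,\mathbf P)\ge\frac{qk^2}{16n^2}e^{-3}\ge\frac{e^{-3}}{64d}>\epsilon.$$
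This is a contradiction. ∎

## Appendix E. Proof of Theorem 8

A *$p$-sample* contains each pair independently with probability $p$. We replace the pivots by paths in such a sample, which form a random graph order (Barak and Erdős, 1984). We replace the anchors by iterative partial completion. The device of excluding unknown rows from the analysis of each iteration comes from Kelner et al. (2023). To keep the rank from growing, we use a filter in the spirit of Diakonikolas et al. (2016).

**Lemma 12.** *Orient a $p$-sample according to $\pi$. With probability at least $1-2n^{-4}$, each item is joined by a directed path, in one direction or the other, to all but at most $12p^{-1}\log n$ other items.*

**Proof.** Fix $i$ and scan the later items in order. While $l$ items, including $i$, have been reached, the next item is missed with conditional probability $(1-p)^l\le e^{-pl}$. The total number of misses is therefore dominated by a sum of independent exponential variables with rates $p,2p,\dots,np$. This sum has the law of the maximum of $n$ independent exponentials of rate $p$. It exceeds $6p^{-1}\log n$ with probability at most $n^{-5}$. Take a union bound over items and directions. ∎

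Below, $Y_G$ denotes the principal submatrix of $Y$ on $G$, and $I_G$ denotes the coordinate projection onto $G$.

**Lemma 13.** *Let $Y,W$ be symmetric matrices indexed by a disjoint union $G\cup H$, with $\operatorname{rank}W\le2r$ and $\|(Y-W)_G\|\le\theta/4$, where $\theta>0$. Let $\Pi$ project onto the eigenvectors of $Y$ whose eigenvalues exceed $\theta$ in magnitude. If $q=\operatorname{rank}\Pi>4r$, then $\sum_{a\in H}\Pi_{aa}\ge q/16$.*

**Proof.** Write $Y=V\Lambda V^\top+N$, where $V$ has $q$ orthonormal columns, $VV^\top=\Pi$, $NV=0$ and $\|N\|\le\theta$. With $B=V^\top I_HV$,
$$V^\top I_GYI_GV=(I-B)\Lambda(I-B)+V^\top I_HNI_HV.\tag{9}$$
Let $F$ be spanned by the eigenvectors of $B$ with eigenvalue at most $\frac14$. Its codimension is at most $4\operatorname{tr}B$.

Suppose $q>8\operatorname{tr}B+2r$. Counting linear constraints gives a unit vector $x\in F$ with $\Lambda(I-B)x\in F$ and $WI_GVx=0$. The vector $(I-B)\Lambda(I-B)x$ lies in $F$ and has norm at least $9\theta/16$. Let $z$ be its normalization. Both $I_HVx$ and $I_HVz$ have norm at most $\frac12$, so (9) gives
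$$z^\top V^\top I_G(Y-W)I_GVx\ge\frac{9\theta}{16}-\frac\theta4>\frac\theta4.$$
This contradicts the hypothesis. Hence $\sum_{a\in H}\Pi_{aa}=\operatorname{tr}B\ge(q-2r)/8\ge q/16$. ∎

**Lemma 14.** *Let $C_1$ be a sufficiently large constant. Let $1/n\le\tau\le1$, $p=C_1\tau\log n\le1$ and $T=\lceil\log_2(2nL/\Delta)\rceil\le n$. Let $\widehat{\mathbf M}$ be a fixed matrix with diagonal $\psi_0$ and $|\widehat M_{ij}-M_{ij}|\le\Delta/(64n\tau)$ for all $i,j$. From its entries on $T$ independent $p$-samples, one can compute estimates of the $M_{ij}$ in polynomial time with the following guarantee. With probability at least $1-2n^{-4}$, they are accurate to $\Delta/2$ for all $i,j$ outside a set of at most $CrT/\tau$ items, where $C$ does not depend on $C_1$.*

**Proof.** Let
$$W=\begin{pmatrix}0&\mathbf M\\ \mathbf M^\top&0\end{pmatrix},$$
which has rank at most $2r$, and form $\widehat W$ from $\widehat{\mathbf M}$ in the same way. A sampled pair $\{i,j\}$ reveals positions $(i,n+j)$, $(j,n+i)$ and their transposes. Positions that belong to no pair are known exactly. Put $\lambda_t=2^{T-t}\Delta/(2\tau)$.

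*The procedure.* Start with $A=[2n]$, and with $X$ formed like $W$ from the constant matrix $\psi_0$. For $t=0,\dots,T-1$, use a fresh sample as follows.

1. Define $Y$ on $A\times A$. At known positions, put $Y_{ab}=W_{ab}$. Elsewhere, put $Y_{ab}=X_{ab}+p^{-1}\delta_{ab}(\widehat W_{ab}-X_{ab})$, where $\delta_{ab}$ indicates that the position was revealed.
2. While $Y_A$ has more than $4r$ eigenvalues of magnitude above $\lambda_t/4$, delete a random index from $A$. Choose it with probability proportional to its leverage score in the span of the corresponding eigenvectors.
3. Let $X$ be $Y_A$ with all eigenvalues of magnitude at most $\lambda_t/4$ set to zero.

Return $X_{i,n+j}$ as the estimate of $M_{ij}$, or an arbitrary value if either index was deleted.

*The invariant.* The analysis maintains a growing set $H$, initially empty. With $G=A\setminus H$, we show that at the start of round $t$,
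$$\operatorname{rank}X\le4r,\qquad\|(W-X)_G\|\le\lambda_t.\tag{10}$$
This holds for $t=0$, because $|M_{ij}-\psi_0|\le L/2$ and $\lambda_0\ge nL$.

Given (10), the residual $(W-X)_G$ has rank at most $6r$. Move to $H$ all indices whose leverage score in its column space exceeds $\tau$. There are at most $6r/\tau$ of them. On the new $G$, the residual has row norms at most $\lambda_t\sqrt\tau$ and entries at most $\lambda_t\tau$ in magnitude. Since $\tau\ge1/n$, the matrix $\widehat W-W$ obeys the same two bounds. Also $\|\widehat W-W\|\le\Delta/(64\tau)\le\lambda_t/32$.

Conditionally on the past, $(Y-\widehat W)_G$ is a sum of independent centered matrices, one per pair. Each is supported on a matching, so its square is diagonal. Bernstein's inequality applies with $b=2\lambda_t\tau/p$ and $v=4\lambda_t^2\tau/p$. For large $C_1$, it gives $\|(Y-\widehat W)_G\|\le\lambda_t/32$ except with probability $n^{-5}$. Then
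$$\|(Y-W)_G\|\le\lambda_t/16.\tag{11}$$
Deletions preserve (11). After Step 3, the residual on $G$ has norm at most $\lambda_t/16+\lambda_t/4\le\lambda_{t+1}$. Thus (10) and (11) hold throughout, except with probability $Tn^{-5}\le n^{-4}$.

*The lost items.* After the last round, enlarge $H$ once more in the same way. All entries on $G$ are then accurate to $\lambda_T\tau=\Delta/2$, and $|H|\le h:=6r(T+1)/\tau$.

As long as (11) holds, Lemma 13 shows that each deletion removes a member of $H$ with conditional probability at least $\frac1{16}$. This can happen at most $h$ times. The probability that $\lceil64h\rceil$ deletions occur before (11) fails is therefore at most
$$\Pr\big(\operatorname{Bin}(\lceil64h\rceil,\tfrac1{16})\le h\big)\le e^{-h}\le n^{-4}.$$
The last step uses $\Delta\le L/2$, which gives $T\ge\log n$. Outside these failure events, at most $Ch$ items have one of their two indices outside $G$. ∎

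**Proof of Theorem 8.** Imagine that $K$ outcomes are drawn for every pair, independently of $E$. Put $\tau=n^{-1}\sqrt{r/\epsilon}$. By Lemma 10, with probability at least $1-n^{-3}$ all entries of $\widehat{\mathbf M}$ are accurate to $\Delta/(64n\tau)$. Condition on such outcomes. Every observed pair is then oriented correctly by the sign of $\widehat M_{ij}-\psi_0$.

Suppose first that the second term attains the minimum in the bound on $m$. Take $p,T$ as in Lemma 14. For large $C$, we have $2Tpn^2\le m\le\binom n2$, so the parameter conditions of that lemma hold.

We need $T$ independent $p$-samples and one further $(Tp)$-sample. Draw such a family. By Bernstein's inequality, its union has at most $m$ pairs except with probability $n^{-4}$. In that case, relabel the union by a uniformly random injection into $E$. Because $E$ is uniform, this is a uniformly random injection into the set of all pairs, and it preserves the law of the family.

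Apply Lemma 14 to the first $T$ samples. Orient each pair by a directed path in the last sample if there is one, and by its estimate otherwise. Then sort by wins. A misoriented pair must contain an item lost in Lemma 14 and have no directed path. By Lemma 12, the number of such pairs is at most
$$\frac{CrT}\tau\cdot\frac{12\log n}{Tp}=\frac{12C}{C_1}\cdot\frac r{\tau^2}=\frac{12C}{C_1}\,\epsilon n^2.$$
For large $C_1$, Lemma 9 gives error at most $\epsilon$.

If the first term attains the minimum, simulate a single sample of rate $C_1\log n/(\epsilon n)$ in the same way. Orient pairs by paths where possible and arbitrarily otherwise. Lemmas 12 and 9 again give error at most $\epsilon$.

In both cases the failure probability is at most $n^{-3}+5n^{-4}$. This is at most $2n^{-3}$, since the condition on $m$ forces $n\ge5$. ∎
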